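\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\asdim}{asdim}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Asymptotic dimension of Hadamard manifolds]
{Asymptotic dimension of Hadamard manifolds with bounded curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that an $m$-dimensional Hadamard manifold whose sectional curvature is bounded from below has asymptotic dimension $m$. In particular, so does the fundamental group of every closed non-positively curved $m$-manifold. We also prove that the asymptotic dimension is finite for every complete CAT(0) space whose balls of a fixed radius obey a uniform polynomial covering bound. This includes the proper, cocompact, geodesically complete CAT(0) spaces.
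\end{abstract}

\maketitle

\section{Introduction and statement of the main result}

This paper is about the extent to which a $1$-Lipschitz map into an $m$-dimensional Hadamard manifold $N$ can be replaced by one into $\R^m$. M. Gromov \cite[Section $3\frac12.41$]{gromov} and K. Funano \cite{funano} showed that concentration of $1$-Lipschitz functions implies concentration of $1$-Lipschitz maps $f$ into $N$. The reduction to $\R^m$ is made by composing $f$ with $\exp_p^{-1}$, where $p$ is the barycenter of the image measure (\cite[Proposition 3.3]{funano}). It is tied to the point $p$: far from $p$, the map $\exp_p^{-1}$ may send large connected sets to small ones. It is natural to ask for one $1$-Lipschitz map $N\to\R^m$ which, at a given scale, works in all parts of $N$ at once.

This is a problem about asymptotic dimension (\cite[Section 1.E]{gromovai}). A metric space $X$ satisfies $\asdim X\le k$ if, for every $r>0$, it has a cover by sets of uniformly bounded diameter such that each subset of diameter at most $r$ meets at most $k+1$ of them. This is a quasi-isometry invariant, so it is defined for finitely generated groups.

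The asymptotic dimension is known to be finite for Hadamard manifolds which are negatively pinched or homogeneous (\cite{gromovai,ls}), for those of dimension at most three (J\o rgensen and Lang \cite{jl}; see \cite{ps} for CAT(0) $3$-manifolds), and for finite-dimensional CAT(0) cube complexes (Wright \cite{wright}). Finiteness for fundamental groups of closed non-positively curved manifolds, and for CAT(0) groups in general, is a well-known problem, which to our knowledge has been open in both forms. The weaker property A was obtained very recently for CAT(0) groups in \cite{linear}. For fundamental groups of closed aspherical manifolds finiteness fails (Sapir \cite{sapir}).

We consider complete CAT(0) spaces $X$ for which there are an integer $m\ge1$ and a constant $C_X$ such that, for all $0<\eps\le1$,
\begin{equation}\label{box}
\text{each ball of radius $2$ is covered by $C_X\eps^{-m}$ balls of radius $\eps$.}
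\end{equation}

\begin{thm}\label{main}
\leavevmode
\begin{enumerate}
\item[$(1)$] If a complete CAT(0) space $X$ satisfies \eqref{box}, then
\[
\asdim X<(2m^2+m+1)\,7^m .
\]
\item[$(2)$] If $N$ is an $m$-dimensional Hadamard manifold whose sectional curvature is bounded from below, then $\asdim N=m$.
\end{enumerate}
\end{thm}

No group action is assumed. For groups the theorem gives the following.

\begin{cor}\label{groups}
\leavevmode
\begin{enumerate}
\item[$(1)$] If $M$ is a closed connected Riemannian manifold of non-positive sectional curvature, then $\asdim\pi_1(M)=\dim M$.
\item[$(2)$] A group has finite asymptotic dimension if it acts properly and cocompactly by isometries on a proper geodesically complete CAT(0) space, or if it is the fundamental group of a finite, locally CAT(0), piecewise Euclidean complex.
\end{enumerate}
\end{cor}

Under the curvature bound, the theorem also produces the map $N\to\R^m$ asked for above (Corollary \ref{light}).

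The main step of the proof is Proposition \ref{flat}: $X$ has an almost $1$-Lipschitz self-map, at bounded distance from the identity, under which \emph{every} ball of a given radius has an almost flat image. We first flatten each ball with high probability by a random map. This is a finite version of the induction on flats of Adams and Ballmann \cite{ab} and of Caprace and Lytchak \cite{cl}. We then take the expectation of the random map, in the barycentric sense used in \cite{funano}. The expectation no longer flattens, but it contracts every configuration which is far from flat. Its resolvent, in the sense of Browder's approximants \cite{browder}, therefore has almost flat images everywhere.

It then remains to subdivide the flat images coherently. This step is modeled on the long thin covers of flow spaces \cite{blr,kr}, with the Lov\'asz local lemma providing general position. Finally, we pass from finiteness to the exact value by obstruction theory, in the spirit of Alexandroff's theorem on cohomological dimension and its coarse version by Dranishnikov \cite{drcoh}.

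\section{Preliminaries}

Until the proof of Theorem \ref{main} (2), $X$ is a complete CAT(0) space satisfying \eqref{box}. Balls $B(x,R)$ are closed. Since $X$ is geodesic, each ball of radius $R$ is covered by $C(R)\eps^{-m}$ balls of radius $\eps\le1$. We fix a maximal $1$-separated set $V\subset X$. The number of its points in a ball is bounded in terms of the radius.

A map $F$ is \emph{$\delta$-short} if $d(Fx,Fy)\le d(x,y)+\delta$ for all $x,y$, and \emph{$\delta$-isometric} if $|d(Fx,Fy)-d(x,y)|\le\delta$ for all $x,y$. Continuity is not required. A set is \emph{$\delta$-Euclidean} if it has a $\delta$-isometric map to $\R^m$. The \emph{displacement} of $F$ is $\sup_x d(x,Fx)$.

\subsection{Barycenters}

For a finitely supported probability measure $\nu$ on $X$, let $b(\nu)$ be its barycenter and put $\Var(\nu)=\int d(b(\nu),y)^2d\nu(y)$. By \cite[Proposition 4.4 and Theorem 6.3]{sturm},
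\begin{align}
d(z,b(\nu))^2+\Var(\nu)&\le\int d(z,y)^2d\nu(y),\label{var}\\
d(b(\nu),b(\nu'))&\le\int d(y,y')\,d\pi(y,y')\label{contr}
\end{align}
for every $z\in X$ and every coupling $\pi$ of $\nu$ and $\nu'$. In particular, a ball containing the support of $\nu$ contains $b(\nu)$.

\begin{lem}\label{hull}
Let $\delta\le1\le\rho$, and let $A$ be a subset of a ball $B$ of radius $\rho$. Suppose that $e:B\to\R^m$ is $\delta$-short, and $\delta$-isometric on $A$. Then
\[
\Big|e(b(\nu))-\int e\,d\nu\Big|\le C\sqrt{\rho\delta}
\]
for all finitely supported probability measures $\nu$ on $A$, and $e$ is $C\sqrt{\rho\delta}$-isometric on the set of their barycenters. The constant $C$ is universal.
\end{lem}

\begin{proof}
Put $\bar e=\int e\,d\nu$ and
\[
v=\int|e-\bar e|^2d\nu=\tfrac12\iint d^2\,d\nu\,d\nu+O(\rho\delta).
\]
Integrating \eqref{var} in $z$ against $\nu$ gives $\Var(\nu)\le v+O(\rho\delta)$. On the other hand,
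\[
v+|e(b(\nu))-\bar e|^2=\int|e(b(\nu))-e|^2d\nu\le\Var(\nu)+O(\rho\delta).
\]
This proves the first claim, and also $\Var(\nu)=v+O(\rho\delta)$. If $\nu'$ is a second measure and $\bar e'=\int e\,d\nu'$, two applications of \eqref{var} give
\[
d(b(\nu),b(\nu'))^2\le\iint d^2\,d\nu\,d\nu'-\Var(\nu)-\Var(\nu')=|\bar e-\bar e'|^2+O(\rho\delta).
\]
The opposite estimate holds because $e$ is $\delta$-short.
\end{proof}

\subsection{Random partitions}

By a \emph{random map} we mean a random self-map of $X$ whose displacement is bounded by a non-random constant, and whose restriction to each bounded set is a random variable with finitely many values. The next lemma is a form of property A. For cocompact $X$ that property is proved in \cite{linear}. We give a direct argument in our setting.

\begin{lem}\label{part}
For all $\rho,\eta>0$ there is a random map $c:X\to V$ such that, for every $x$, it is constant on $B(x,\rho)$ with probability at least $1-\eta$.
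\end{lem}

\begin{proof}
Let $\psi(z)$ be the unit vector of $\ell^2(V)$ proportional to $((2-d(z,v))_+)_{v}$. The map $\psi$ is Lipschitz, say with constant $C$.

Fix $o\in V$ and an integer $k\ge2$. For $x\in V$ and an integer $n\ge\max\{k,d(o,x)\}$, define a Markov chain $Z_n=o,Z_{n-1},\dots,Z_k$ as follows. Given $Z_j$, let $\gamma$ be the point a fraction $2/j$ of the way from $Z_j$ to $x$, and let $Z_{j-1}=v$ with probability $\psi_v(\gamma)^2$. By induction, $d(Z_j,x)\le2j$. Let $\mu_x$ be the law of $Z_k$.

Replace $x$ by $x'$, keeping the state $Z_j$. By convexity of the metric, the new point $\gamma'$ satisfies $d(\gamma,\gamma')\le2d(x,x')/j$. Hence
\[
\langle\psi(\gamma),\psi(\gamma')\rangle\ge1-2C^2d(x,x')^2/j^2 .
\]
Summing over paths one step at a time, we see that the two path laws $P_x,P_{x'}$ satisfy $\sum\sqrt{P_xP_{x'}}\ge1-2C^2d(x,x')^2/k$. Therefore
\[
\|\mu_x-\mu_{x'}\|_1\le\|P_x-P_{x'}\|_1\le4Cd(x,x')/\sqrt k .
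\]
A diagonal subsequence as $n\to\infty$ gives such measures $\mu_x$, supported in $V\cap B(x,2k)$, for all $x\in V$.

We couple them as in \cite{kt}. Take a Poisson process of unit intensity on $V\times[0,1]\times[0,\infty)$. Among its points $(v,u,t)$ with $u<\mu_x(v)$, take the one with least $t$, and put $c(x)=v$. For a finite set $A\subset V$ containing $x$, the map $c$ is constant on $A$ with probability at least
\[
\frac{\sum_v\min_{y\in A}\mu_y(v)}{\sum_v\max_{y\in A}\mu_y(v)}\ge1-\sum_{y\in A}\|\mu_y-\mu_x\|_1 .
\]
Extend $c$ to $X$ through a nearest point map $X\to V$, and take $k$ large.
\end{proof}

\subsection{Parallel flats}

We call a non-empty set $A\subset X$ \emph{$(j,\eta)$-split} if there are $\eta$-isometric maps $\sigma_a:[-1/\eta,1/\eta]^j\to X$, $a\in A$, such that
\[
d(\sigma_a(0),a)\le\eta,\qquad d(\sigma_a(u),\sigma_{a'}(u))\le d(a,a')+\eta
\]
for all $a,a',u$. Every non-empty set is $(0,\eta)$-split. For small $\eta$, no set is $(m+1,\eta)$-split. Indeed, the image of $\sigma_a$ would contain at least a constant times $\eta^{-m-1}$ points which are $3\eta$-separated and lie in a ball of radius $2$, contradicting \eqref{box}.

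\begin{lem}\label{step}
Let $0\le j\le m$, $D>0$ and $0<\eta<1$. There is an integer $T$ such that, for every $R$, some $\eta'>0$ has the following property. If $A$ is $(j,\eta')$-split and $\diam A\le R$, then there are $\eta$-short maps $G_1,\dots,G_T:A\to X$ of displacement at most $2T$ such that, whenever $\emptyset\ne A'\subset A$ and $\diam A'\le D$, the set $G_t(A')$ is $\eta$-Euclidean or $(j+1,\eta)$-split for all but at most $\eta T$ values of $t$.
\end{lem}

\begin{proof}
First consider a CAT(0) product $Y\times\R^j$ and a point $o\in Y$. Let $y(t)$ be the point reached from $y$ by moving toward $o$ at unit speed for time $t$, stopping at $o$. Put $G_t(y,u)=(y(t),u)$. By comparison with the plane, $G_t$ is $1$-Lipschitz.

Let $A'\subset Y\times\R^j$ have diameter at most $D'=D+1$. Put $W=1/\eta$, and put $\ell=d(y,o)$ for one point $(y,u)\in A'$. If $t\ge\ell+D'$, then $G_t(A')\subset\{o\}\times\R^j$. Suppose instead that
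\[
2WD'/\eta\le t\le\ell-D'-W .
\]
For $(y,u)\in A'$, the map $(s,u')\mapsto(y(t+s),u+u')$ is isometric on $[-W,W]^{j+1}$. For $a,a'\in A'$, the function $g(s)=d(G_sa,G_sa')$ is convex and non-increasing on $[0,t+W]$, with values in $[0,D']$. Thus, for $|s|\le W$,
\[
g(t+s)\le g(t)+WD'/t\le g(t)+\eta/2 .
\]
So $G_t(A')$ is $(j+1,\eta)$-split, with $\eta/2$ to spare in each inequality. At most $2WD'/\eta+2D'+W+1$ positive integers $t$ fall in neither case. Choose $T$ so that this number is at most $\eta T$.

Suppose now that, for some $R$, the conclusion fails for $(j,\eta_i)$-split sets $A_i$ with $\eta_i\to0$. Take an ultralimit $X_\infty$ of $X$ with base points in $A_i$. It is CAT(0), and by \eqref{box} it is a pointed Gromov--Hausdorff limit. The sets $A_i$ converge to a compact set $A_\infty$. Each $a\in A_\infty$ lies on a flat $\sigma_a:\R^j\to X_\infty$, and the functions $d(\sigma_a(u),\sigma_{a'}(u))$ are bounded. Applying \cite[Theorem II.2.14]{bh} $j$ times, we find a convex subset $Y\times\R^j$ of $X_\infty$ which contains $A_\infty$.

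Apply the construction above to $A_\infty$. All the maps involved take values in a fixed ball. Transferring them to $X$ by Gromov--Hausdorff approximations, we obtain the conclusion for some $A_i$, a contradiction.
\end{proof}

\section{Proof of the main theorem}

For a map $\Phi:X\to X$ we put
\[
\xi(\Phi,x,\rho):=\sup_{y,y'\in B(x,\rho)}\big(d(\Phi y,\Phi y')-d(y,y')\big)\ge0 .
\]

\begin{lem}\label{random}
For all $\rho>0$ and $0<\eta<1$ there is a random map $\Phi$ such that, for every $x\in X$,
\begin{enumerate}
\item[$(1)$] $\E\,\xi(\Phi,x,\rho)\le\eta$;
\item[$(2)$] $\Phi(B(x,\rho))$ is $\eta$-Euclidean with probability at least $1-\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $(S_j)$ be this statement with ``$\eta$-Euclidean'' replaced by ``$\eta$-Euclidean or $(j,\eta)$-split''. The identity map proves $(S_0)$, and $(S_{m+1})$ implies the lemma. We assume $(S_j)$, where $j\le m$, and prove $(S_{j+1})$.

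Given $\rho$ and $\eta$, make the following choices in order.
\begin{itemize}
\item Take $T$ from Lemma \ref{step} for $D=2\rho+1$.
\item Take $c$ from Lemma \ref{part} for $(\rho,\eta/T)$, and let $R\ge\rho$ bound its displacement.
\item Take $\eta'\le\eta$ from Lemma \ref{step} for the diameter bound $2R+1$.
\item Take $\Phi$ from $(S_j)$ for $(R,\eta')$, and take $t$ uniform in $\{1,\dots,T\}$, with $c,\Phi,t$ independent.
\end{itemize}
Call $v\in V$ \emph{active} if $A_v:=\Phi(B(v,R))$ is $(j,\eta')$-split and has diameter at most $2R+1$. For active $v$, choose maps $G^v_1,\dots,G^v_T$ by Lemma \ref{step}, depending only on $A_v$. Define a random map by
\[
\Phi'(y):=\begin{cases}G_t^{c(y)}(\Phi y)&\text{if $c(y)$ is active},\\ \Phi y&\text{otherwise}.\end{cases}
\]
If $c$ is constant on $B(x,\rho)$, then $\xi(\Phi',x,\rho)\le\xi(\Phi,x,\rho)+\eta$. In all cases $\xi(\Phi',x,\rho)\le\xi(\Phi,x,\rho)+4T$. Hence $\E\,\xi(\Phi',x,\rho)\le6\eta$.

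Put $v=c(x)$. With probability at least $1-3\eta$, the map $c$ is constant on $B(x,\rho)$, we have $\xi(\Phi,v,R)\le1$, and $A_v$ is $\eta'$-Euclidean or $(j,\eta')$-split. Suppose this happens. Then $\Phi(B(x,\rho))$ is a subset of $A_v$ of diameter at most $2\rho+1$. If $v$ is not active, then $A_v$ is $\eta'$-Euclidean and $\Phi'=\Phi$ on $B(x,\rho)$. If $v$ is active, Lemma \ref{step} gives the required alternative except for a proportion $\eta$ of the values of $t$. This proves $(S_{j+1})$ with $6\eta$ in place of $\eta$, which suffices.
\end{proof}

We now remove the randomness.

\begin{prop}\label{flat}
For all $\rho\ge1$ and $0<\delta<1$ there is a map $\Psi:X\to X$ of bounded displacement with the following property. For every $x$, it is $\delta$-short on $B(x,\rho)$, and there is a $\delta$-short map
\[
e_x:B(\Psi x,\rho+1)\to\R^m
\]
which is $\delta$-isometric on $\Psi(B(x,\rho))$.
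\end{prop}

\begin{proof}
Let $s>0$ be small. Take $\Phi$ from Lemma \ref{random} for $(\rho+1,s^3)$, and let $R$ bound its displacement. Let $Jy$ be the barycenter of the law of $\Phi y$. Then $J$ has displacement at most $R$. By \eqref{contr}, and by dividing a geodesic into segments of length at most $1$,
\begin{equation}\label{J}
d(Jy,Jy')\le\E\,d(\Phi y,\Phi y')\le(1+s^3)d(y,y')+s^3 .
\end{equation}

Given $y$, put $z_0=y$, and let $z_{i+1}$ be the point a fraction $s$ of the way from $Jz_i$ to $y$. By induction $d(z_i,y)\le R/s$. By convexity and \eqref{J},
\[
d(z_{i+1},z_{i+2})\le(1-s/2)\,d(z_i,z_{i+1})+s^3 .
\]
So $d(z_i,z_{i+1})\le3s^2$ for some $i$, and we put $\Psi y:=z_i$.

For $z=\Psi y$ and $z'=\Psi y'$, convexity gives
\begin{equation}\label{res}
d(z,z')\le(1-s)\,d(Jz,Jz')+s\,d(y,y')+6s^2 .
\end{equation}
With \eqref{J} this yields $(1-s^2)d(z,z')\le d(y,y')+7s$. So $\Psi$ is $\delta$-short on balls of radius $\rho$ when $s$ is small.

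Fix $x$, and put $A=\Psi(B(x,\rho))$ and $\xi=\xi(\Phi,\Psi x,\rho+1)$. For $z,z'\in A$, the random variable
\begin{equation}\label{defect}
d(z,z')-d(\Phi z,\Phi z')+\xi
\end{equation}
is non-negative. By \eqref{J} and \eqref{res}, its expectation is at most $(2\rho+7)s$. Put $\delta'=\delta/10$. The set $A$ has a $\delta'$-dense subset $A_0$ whose cardinality is bounded independently of $x$ and $s$.

If $s$ is small, independently of $x$, then Markov's inequality gives an outcome of $\Phi$ with three properties: $\xi\le\delta'$, the quantity \eqref{defect} is at most $\delta'$ for all $z,z'\in A_0$, and $\Phi(B(\Psi x,\rho+1))$ is $\delta'$-Euclidean. This outcome is $7\delta'$-isometric on $A$. Let $e_x$ be its composition with a $\delta'$-isometric map to $\R^m$.
\end{proof}

The flat images just obtained may have arbitrary shapes. The next proposition replaces them by ellipsoids, which vary slowly and depend on a bounded number of parameters. Put $n:=2m^2+m$.

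\begin{prop}\label{ell}
There is a constant $C_m$, depending only on $m$, with the following property. For all $r,H\ge1$ and $0<\eps<1$, one can assign to each $x\in X$ a $1$-Euclidean set $E(x)\subset X$ and a point $z(x)\in E(x)$ so that the following hold, where $f_x:=d(\cdot,E(x))$.
\begin{enumerate}
\item[$(a)$] The map $z$ has bounded displacement, and $d(z(x),z(x'))\le C_mr$ whenever $d(x,x')\le r$.
\item[$(b)$] If $d(x,x')\le r$, then $|f_x-f_{x'}|\le\eps$ on $B(z(x),H)$.
\item[$(c)$] For each $w\in V$ there is a family $\mathcal F_w$ of at most $C_H\eps^{-n}$ functions on $X$ such that, if $d(z(x),w)\le1$, then $f_x$ is within $\eps$ of a member of $\mathcal F_w$ on $B(z(x),H)$. The constant $C_H$ depends only on $X$, $m$ and $H$.
\end{enumerate}
\end{prop}

\begin{proof}
In this proof $C$ denotes constants depending only on $m$. Put $\tau=\eps/10$. Choose $S$ so large that $\kappa:=2r/S$ is small compared with $\eps/(H+r)$, in terms of $m$. Then choose $\rho\ge2r+2$ with $8S^2/\rho\le\kappa\tau/2$. Finally, apply Proposition \ref{flat} with radius $\rho+r$ and a small $\delta$. We write $o(1)$ for errors which tend to $0$ with $\delta$, uniformly in $x$.

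Put $u_x=e_x\circ\Psi$ on $B(x,\rho+r)$. Let $\Lambda_x$ be the set of finitely supported probability measures $\lambda$ on $B(x,\rho)$ with $\int d(x,y)^2d\lambda(y)\le S^2$. Put
\[
K_x:=\Big\{u\in\R^m:\ \Big|u-\int u_x\,d\lambda\Big|<\tau\text{ for some }\lambda\in\Lambda_x\Big\}.
\]
This is an open convex set which contains $u_x(x)$ and has diameter at most $4S$. For each $u\in K_x$ choose one such $\lambda$, and put $\iota_x(u):=b(\Psi_*\lambda)$.

Let $g_x$ and $\Sigma_x$ be the mean and covariance of the uniform measure on $K_x$, and put $|u|_x=|\Sigma_x^{-1/2}u|$. By \cite[Theorem 4.1]{kls},
\begin{equation}\label{kls}
\{|u-g_x|_x\le1\}\subset K_x\subset\{|u-g_x|_x\le m+1\}.
\end{equation}
In particular $|u|\le2S|u|_x$. We define
\[
\mathcal E_x:=\{|u-g_x|_x\le1/m\},\qquad E(x):=\iota_x(\mathcal E_x),\qquad z(x):=\iota_x(g_x).
\]

Let $d(x,x')\le r$. On $B(x,\rho)\cup B(x',\rho)$, the maps $u_x$ and $u_{x'}$ induce the same distances up to $2\delta$. Every isometry between subsets of $\R^m$ extends to $\R^m$. So, by compactness, we may compose $e_{x'}$ with an isometry and assume $u_{x'}=u_x+o(1)$ there. Lemma \ref{hull} then gives
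\begin{equation}\label{iota}
\big|d(\iota_xu,\iota_{x'}u')-|u-u'|\big|\le3\tau\qquad(u\in K_x,\ u'\in K_{x'}).
\end{equation}
Taking $x'=x$, we see that $E(x)$ is $1$-Euclidean.

Given $\lambda\in\Lambda_{x'}$, let $\hat\lambda$ be obtained by moving the mass outside $B(x,\rho)$ to $x$. That mass is at most $4S^2/\rho^2$, so the integral of $u_x$ changes by at most $8S^2/\rho\le\kappa\tau/2$. Since $(1-\kappa)(S+r)^2\le S^2$, the measure $(1-\kappa)\hat\lambda+\kappa\delta_x$ belongs to $\Lambda_x$. Hence
\[
(1-\kappa)K_{x'}+\kappa u_x(x)\subset K_x ,
\]
and likewise with $x$ and $x'$ exchanged. By \eqref{kls}, $K_{x'}$ therefore lies between the dilates of $K_x$ about $g_x$ by the factors $1\pm C\kappa$. Comparing first and second moments, we get
\begin{equation}\label{close}
|g_{x'}-g_x|_x\le C\kappa,\qquad(1-C\kappa)|u|_x\le|u|_{x'}\le(1+C\kappa)|u|_x .
\end{equation}
Thus $|g_{x'}-g_x|\le2SC\kappa=4Cr$. Together with \eqref{iota} and $d(z(x),\Psi x)\le\rho+1$, this proves $(a)$.

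Let $v\in B(z(x),H)$. In computing $f_{x'}(v)$ we need only the points of $E(x')$ which are at least as close to $v$ as $z(x')$ is. They are of the form $\iota_{x'}u'$ with $u'\in\mathcal E_{x'}$ and $|u'-g_x|\le C(H+r)$. By \eqref{close}, a dilation about $g_x$ by a factor $1-C\kappa$ moves $u'$ into $\mathcal E_x$. Hence
\[
f_x(v)\le f_{x'}(v)+C\kappa(H+r)+3\tau\le f_{x'}(v)+\eps .
\]
The reverse inequality is proved in the same way. This gives $(b)$.

For $(c)$, let $v_1,\dots,v_m$ be orthonormal principal directions of $\mathcal E_x$, with semi-axes $a_i$. Put
\[
\beta_i=\min\{a_i,2H+1\},\qquad\theta_i=\beta_i/a_i,\qquad p_i^\pm=\iota_x(g_x\pm m\beta_iv_i).
\]
The points $p_i^\pm$ are defined by \eqref{kls}, and they lie in $B_w:=B(w,m(2H+1)+2)$. Let
\[
\Omega_\theta=\Big\{s\in[-1,1]^m:\sum_i\theta_i^2s_i^2\le1\Big\},\qquad
y_p(s)=b\Big(\sum_{i,\pm}\frac{1\pm s_i}{2m}\,\delta_{p_i^\pm}\Big).
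\]
The points $g_x+\sum s_i\beta_iv_i$ with $s\in\Omega_\theta$ lie in $\mathcal E_x$, and they include all its points within $2H+1$ of $g_x$. Apply Lemma \ref{hull} a second time, now to the set of barycenters of measures on $\Psi(B(x,\rho))$. It gives
\[
d\Big(y_p(s),\iota_x\big(g_x+\textstyle\sum_i s_i\beta_iv_i\big)\Big)\le2\tau+o(1).
\]
So $f_x$ is within $3\tau$ of $d(\cdot,y_p(\Omega_\theta))$ on $B(z(x),H)$.

The set $\Omega_\theta$ is a Lipschitz function of $\theta\in[0,1]^m$ for the Hausdorff distance. By \eqref{contr}, $y_p(\Omega_\theta)$ is then a Lipschitz function of $(p,\theta)\in B_w^{2m}\times[0,1]^m$, with a constant depending only on $m$ and $H$. By \eqref{box}, a sufficiently fine net in this parameter space has at most $C_H\eps^{-2m^2-m}$ points. This proves $(c)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} $(1)$]
Fix $r\ge1$ and put $L=\max\{C_mr,20\}$. Color $V$ with finitely many colors $1,\dots,\ell$ so that distinct points at distance at most $L$ have different colors. For $W\subset V$, define $M(W)\subset W$ by induction on the color: a point $v\in W$ belongs to $M(W)$ if no point of $M(W)$ of smaller color is within $L$ of $v$. Then $M(W)$ is $L$-separated and $L$-dense in $W$. Whether $v\in M(W)$ depends only on $W\cap B(v,\ell L)$.

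Apply Proposition \ref{ell} with $H=(\ell+3)L$ and a small $\eps$. Choose numbers $t_{i,v}$, for $0\le i\le n$ and $v\in V$, independently and uniformly in $[1,2]$. Call $w\in V$ \emph{bad} if there is $F\in\mathcal F_w$ such that, for every $i$, some $v\in V\cap B(w,H+1)$ satisfies $|F(v)-t_{i,v}|<3\eps$. If $N_H$ bounds the number of such $v$, the probability that $w$ is bad is at most
\[
C_H\eps^{-n}(6N_H\eps)^{n+1}.
\]
This tends to $0$ with $\eps$. Each of these events shares variables with a number of others which is bounded independently of $\eps$. For small $\eps$, the Lov\'asz local lemma (\cite[Chapter 5]{as}) shows that any finitely many of them can be avoided. The events are open in a compact product space, so we can fix the $t_{i,v}$ so that no $w$ is bad.

By $(c)$, every $x$ then has an index $i(x)$ with
\begin{equation}\label{safe}
|f_x(v)-t_{i(x),v}|\ge2\eps\qquad\text{for all }v\in V\cap B(z(x),H).
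\end{equation}
Put $W(x)=\{v\in V:f_x(v)\le t_{i(x),v}\}$. This set contains a point within $1$ of $z(x)$. So we can choose $v(x)\in M(W(x))$ within $L+1$ of $z(x)$. Partition $X$ according to the value of $(i(x),v(x))$. By $(a)$, the parts have uniformly bounded diameter.

Suppose that $d(x,x')\le r$ and $i(x')=i(x)$. By $(b)$ and \eqref{safe}, the sets $W(x)$ and $W(x')$ agree on $B(z(x),H)$. Hence $M(W(x))$ and $M(W(x'))$ agree on $B(z(x),3L)$, and
\[
v(x')\in M(W(x))\cap B(z(x),2L+1).
\]
The set on the right is $L$-separated and lies within distance $2$ of the $1$-Euclidean set $E(x)$. By comparing volumes in $\R^m$, it has at most $(1+2(2L+4)/(L-5))^m\le7^m$ points. Consequently, a set of diameter at most $r$ meets at most $(n+1)7^m$ parts.
\end{proof}

We turn to the exact value. Simplicial complexes are realized with their vertices at the basis vectors of $\ell^2$. We use two standard facts (see \cite{bd}). If $\asdim N\le k$, then for every $\eps>0$ there is a locally finite, uniformly bounded open cover of $N$ with a nerve of dimension at most $k$, and a smooth partition of unity defining an $\eps$-Lipschitz map to that nerve. Conversely, $\asdim N\le k$ if for every $\eps$ there is an $\eps$-Lipschitz map to a $k$-dimensional complex under which the open stars have uniformly bounded preimages.

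\begin{proof}[Proof of Theorem \ref{main} $(2)$]
The map $\exp_p$ does not decrease distances. So a uniformly bounded open cover of $N$ pulls back to one of $\R^m$, and Lebesgue's covering theorem gives $\asdim N\ge m$. By volume comparison $N$ satisfies \eqref{box}, so $\asdim N<\infty$. It remains to show that $\asdim N\le k$ implies $\asdim N\le k-1$ when $k\ge m+1$.

Fix $r$, and let $p:N\to P$ be a $(1/r)$-Lipschitz map to a nerve of dimension at most $k$. Send each vertex of $P$ to a point of the corresponding open set, and extend by barycenters. This gives a proper map $q:P\to N$ which is smooth and uniformly Lipschitz on simplices, and $q\circ p$ has bounded displacement. Next choose $D$ large in terms of $q$, and then $\eps$ small in terms of $q$ and $D$. Let $f:N\to Q$ be a smooth $\eps$-Lipschitz map to another nerve of dimension at most $k$.

We shall construct a continuous map $g:P\to Q^{(k-1)}$ which is $C(k)$-Lipschitz on simplices, such that $g(y)$ and $fq(y)$ always lie in a common simplex. Then $g\circ p$ is $C'(k)/r$-Lipschitz, and the open stars have uniformly bounded preimages. As $r$ is arbitrary, this will finish the proof.

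Let $Q'$ be an iterated barycentric subdivision of $Q$, of an order depending only on $k$, with the following property. Each $k$-simplex $\sigma$ of $Q$ contains a $k$-simplex $\tau_\sigma$ of $Q'$ such that all simplices of $Q'$ meeting $\tau_\sigma$ lie in the interior of $\sigma$. Since $\eps$ is small, $fq$ has a simplicial approximation $h:P\to Q'$, with no subdivision of $P$. Let $F:[0,1]\times P\to Q$ be the linear homotopy from $fq$ to $h$. It is $C(k)$-Lipschitz on each prism.

Fix an oriented $\sigma$ and write $\tau=\tau_\sigma$. Let $c$ be the $k$-cochain on $P$ whose value on $\Delta$ is the degree of $h|_\Delta$ over $\tau$. Let $U$ be the open $D$-neighborhood of $f^{-1}(\tau)$.

\smallskip
\emph{Claim.} There is an integer $(k-1)$-cochain $a$ on $P$ with coboundary $\delta a=c$ and $|a|\le C(k)$, supported on simplices which meet $q^{-1}(U)$.
\smallskip

We regard forms as cochains by integration. For a form $\zeta$ compactly supported in the interior of $\tau$, put $I\zeta(\Gamma)=\int_{[0,1]\times\Gamma}F^*\zeta$. Stokes' formula reads
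\begin{equation}\label{stokes}
\delta I\zeta+I\,d\zeta=h^*\zeta-q^*f^*\zeta .
\end{equation}
Take such a $k$-form $\omega$ with integral $1$ and $|\omega|\le C(k)$. Since $k>m$, we have $f^*\omega=0$. So $\delta I\omega=c$ and $|I\omega|\le C(k)$. We have to make $I\omega$ integral.

The sets $f(N)$ and $F([0,1]\times P^{(k-2)})$ meet $\tau$ in compact null sets. Let $\omega'$ have integral $1$ and be supported in a small ball in the interior of $\tau$ which avoids them. The values of $I\omega'$ are degrees, hence integers. Write $\omega'-\omega=d\alpha$, with $\alpha$ compactly supported in the interior of $\tau$. The cochain $h^*\alpha$ vanishes, since $h$ is simplicial. So \eqref{stokes} gives
\begin{equation}\label{modz}
I\omega\equiv q^*f^*\alpha+\delta I\alpha\pmod{\mathbb Z}.
\end{equation}

If $k-1>m$, then $f^*\alpha=0$, and we put $\theta=0$ and $\zeta=0$. Let $k-1=m$. Then $f^*\alpha$ is a top degree form compactly supported in $U$. Split its integral over each component of $U$ into its fractional and integer parts. By de Rham's theorem for compact supports,
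\[
f^*\alpha=\theta+\theta'+d\zeta ,
\]
where all three forms are compactly supported in $U$, and $\theta$, $\theta'$ may be chosen as follows. Each component of $U$ contains an open ball of radius $D$, whose volume is at least the Euclidean one. We spread the fractional part over this ball, so that $|\theta|\le C(k)D^{-m}$. By the choice of $D$, we then have $|q^*\theta|\le1$. We let $\theta'$ carry the integer parts on small balls which avoid $q(P^{(m-1)})$. Then $q^*\theta'$ is an integer cochain.

In both cases \eqref{modz} becomes $I\omega-q^*\theta\equiv\delta\gamma\pmod{\mathbb Z}$, where $\gamma=I\alpha+q^*\zeta$. Orient the simplices of $P$, and let $\gamma'$ be the fractional part of $\gamma$. Since $\theta$ is closed, the cochain
\[
a:=I\omega-q^*\theta-\delta\gamma'
\]
has all the properties in the Claim.

\smallskip
Let $\pi$ retract $Q$, with the interiors of all the $\tau_\sigma$ removed, radially onto $Q^{(k-1)}$. We start with $g=\pi\circ h$ on $P^{(k-1)}$. Fix $\sigma$ and its cochain $a$. If a simplex has a face in the support of $a$, then both $fq$ and $h$ map it into the interior of $\sigma$, because $\eps$ is small. So different $\sigma$ do not interfere.

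On each $(k-1)$-simplex $\Gamma$ with $a(\Gamma)\ne0$, change $g$ relative to $\partial\Gamma$ by $-a(\Gamma)$ times the generator of $\pi_{k-1}(\partial\sigma)$. Let $\Delta$ be a $k$-simplex of $P$. If a face of $\Delta$ was changed on account of $\sigma$, or if $h(\Delta)=\tau_\sigma$, then $g:\partial\Delta\to\partial\sigma$ has degree $c(\Delta)-\delta a(\Delta)=0$. It therefore extends to a map $\Delta\to\partial\sigma$. On every other $\Delta$ put $g=\pi\circ h$.

Since $h$ is simplicial and $|a|\le C(k)$, these changes and extensions can be chosen from a finite list of Lipschitz maps depending only on $k$. Hence $g$ is $C(k)$-Lipschitz on simplices, as required.
\end{proof}

\section{Applications and remarks}

\begin{proof}[Proof of Corollary \ref{groups}]
In each case the group is quasi-isometric to the CAT(0) space on which it acts. So (1) follows from Theorem \ref{main} (2), and for (2) we only have to check \eqref{box}.

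In the universal cover of a finite complex, a ball of radius $2$ meets a bounded number of cells. Thus \eqref{box} holds with any $m\ge1$ which bounds the dimension of the complex.

Let $X$ be proper, cocompact and geodesically complete, and let $\eps\le1$. Take an $\eps$-separated subset of $B(x,2\eps)$, and extend the geodesics from $x$ to its points by the factor $1/\eps$. By convexity, the endpoints form a $1$-separated subset of $B(x,2)$. Their number is bounded independently of $x$ and $\eps$. So $X$ is uniformly doubling at scales at most $1$, which gives \eqref{box} for some $m$.
\end{proof}

We now return to the question at the beginning of the paper. The following is a counterpart of \cite[Proposition 3.3]{funano} with no base point.

\begin{cor}\label{light}
Let $N$ be an $m$-dimensional Hadamard manifold with sectional curvature bounded from below. For every $r>0$ there are a constant $D$ and a $1$-Lipschitz map $F:N\to\R^m$ such that every connected set $A\subset N$ with $\diam F(A)\le r$ satisfies $\diam A\le D$.
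\end{cor}

\begin{proof}
Let $p:N\to P$ be an $\eps$-Lipschitz map to a nerve of dimension at most $m$. Map the barycentric subdivision of $P$ simplicially to the standard $m$-simplex, sending the barycenter of each $j$-simplex to the $j$-th vertex. This map $\varphi$ is $C(m)$-Lipschitz. For small $\eps$, the map $F:=2(m+1)r\,\varphi\circ p$ is $1$-Lipschitz, with values in a copy of $\R^m$.

If $\diam F(A)\le r$, then some coordinate of $\varphi\circ p$, say the $j$-th, is positive on all of $A$. So $p(A)$ lies in the union of the open stars of the barycenters of the $j$-simplices. These stars are disjoint, so $p(A)$ lies in one of them. Their preimages under $p$ are uniformly bounded.
\end{proof}

Dranishnikov \cite{drtree} proved that a space of bounded geometry and asymptotic dimension at most $m$ embeds coarsely into a product of $m+1$ locally finite trees. Theorem \ref{main} (2) therefore gives the following.

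\begin{cor}
An $m$-dimensional Hadamard manifold with sectional curvature bounded from below embeds coarsely into a product of $m+1$ locally finite trees.
\end{cor}

\begin{rem}
Let us compare our result with \cite{ls,jl,ps}. Those papers bound the Assouad--Nagata dimension, so the diameter of their covers is linear in $r$. Our proof uses compactness and gives no such estimate. Also, in dimension three J\o rgensen and Lang need no lower curvature bound. On the other hand, Theorem \ref{main} (2) holds in every dimension, and it needs neither homogeneity nor a negative upper curvature bound.
\end{rem}

\begin{rem}
Some uniform hypothesis is needed in Theorem \ref{main} (1): see Stadler's locally compact, geodesically complete, $3$-dimensional example in \cite{stadler}. We have not proved finiteness for a group acting properly and cocompactly on an arbitrary proper CAT(0) space, since such a space need not satisfy \eqref{box}. The polynomial rate in \eqref{box} is used in an essential way only in Proposition \ref{ell} $(c)$.
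\end{rem}

\end{document}
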